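# Generalized Majorization-Minimization with Global Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Majorization-Minimization (MM) algorithms for latent variable models depend heavily on their initialization. Generalized MM (G-MM) reduces this dependence in experiments, and its authors asked whether occasional bounds that make no progress could lead out of local minima. We give such an algorithm and measure it by its *gain*, the improvement over the minimum of the average bound.

Suppose the bounds are quadratics with a common positive definite Hessian, and that they agree at the minimizer of their average. From any initialization, in randomized polynomial time, the algorithm obtains a fraction $\alpha^2-\epsilon$ of the optimal gain, where $\alpha$ is a Gaussian constant determined by the label structure. For every fixed rational sign-symmetric label structure, obtaining $\alpha^2+\epsilon$ is NP-hard. For $L$ unrestricted labels, the guarantee and the hardness bound are both $(2+o(1))\ln L/L$.

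For smooth, strongly convex bounds with condition number $\kappa$, the guarantee loses a factor $\kappa$. A loss of this order is necessary under oracle access. The guarantee loses a further factor $L+1$ if the bounds do not agree at the minimizer of their average.

## 1. Introduction

Many learning problems ask for a model together with a hidden label for each example. Clustering, template alignment and weakly supervised detection all have this form. Their objectives are non-convex, but fixing the labels gives a convex upper bound. MM algorithms, such as $k$-means and the Concave-Convex Procedure, alternate between choosing such a bound and minimizing it.

Naderi et al. (2019) observed that the bound need not touch the objective. Their G-MM framework accepts any bound that makes enough progress at the current point, and in their experiments it finds much better solutions than MM. Their analysis concerns convergence to stationary points and does not address the quality of the solution. They close by asking for a version that sometimes gives up progress in order to leave a local minimum.

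We propose such a version, *Probing G-MM*. Each example keeps a few guesses, called probes, of the scores it would receive at the global optimum. It chooses its part of the bound by adding Gaussian noise, shaped by these probes, to its current scores. With the right noise, an example either contributes to the gain or makes the iteration unstable in the direction of its probes. A no-regret rule extends this alternative from the probes to the true optimum.

For quadratic models (Section 2.1) with sign-symmetric labels, the resulting ratio is the best possible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With unrestricted labels it is asymptotically the best possible. The ratio does not depend on the number of examples or the dimension, and the data need not follow any distribution. In contrast, unmodified G-MM from a random start can obtain only an $O(n^{-1/4})$ fraction of the optimal gain on $n$ examples.

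### 1.1 Related Work

Loose bounds appear in the variational view of EM (Neal & Hinton, 1998) and in deterministic annealing (Rose, 1998). Guarantees on the quality of EM solutions usually need a statistical model, and often a good starting point (Balakrishnan et al., 2017). Lederman et al. (2026) show that in noisy high-dimensional data, Lloyd's algorithm tends to remain at its initial partition. Our example against G-MM uses the same effect.

With two labels, our quadratic problem is the little Grothendieck problem. Nesterov (1998) obtained the ratio $2/\pi$ by semidefinite programming and Gaussian rounding, and our constant $\alpha$ measures the loss in that kind of rounding. Briët et al. (2017), building on Guruswami et al. (2012), proved that beating $2/\pi$ is NP-hard. Our hardness theorem is an application of their general reduction.

Several results cover more labels. Khot & Naor (2013) found the threshold for kernel clustering, and Raghavendra (2008) the thresholds for constraint satisfaction, both under the Unique Games Conjecture. Kindler et al. (2016) obtained a ratio of order $\ln L/L$ for two-variable constraints with nonnegative payoffs, whereas our payoffs are signed and have mean zero. Bhattiprolu et al. (2021) relate quadratic maximization over convex bodies to type-2 constants. We are not aware of an earlier statement of the exact threshold for all sign-symmetric label structures, or of the leading constant for $L$ labels.

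Our algorithm borrows several ideas.

- Mei et al. (2017) derive global guarantees from second-order stationarity in a low-rank lift.
- Klein & Lu (1996) solve a semidefinite relaxation by reweighting its constraints, and Leleu et al. (2019) use per-variable feedback to destabilize local minima.
- Papandreou & Yuille (2011) choose labels from perturbed scores.
- Our surrogate solves a Gaussian Stein equation (Barbour, 1990). Its use resembles Grover's (1992) comparison of local optima with averages.
- The probe update is an approachability argument in the sense of Blackwell (1956).

## 2. Proposed Optimization Framework

There are $n$ examples and $L\ge2$ labels. Giving label $z$ to example $i$ costs $\ell_{iz}(w)$, where $w\in\mathbb R^d$. We minimize
$$F(w)=\sum_{i=1}^n\min_z\ell_{iz}(w).$$
Each assignment $\mathbf z=(z_1,\dots,z_n)$ gives an upper bound $b_{\mathbf z}=\sum_i\ell_{iz_i}$. Probability vectors $q_i$ over the labels likewise give a bound $b_q=\sum_{i,z}q_{iz}\ell_{iz}$. We write $|\cdot|$ for the Euclidean norm.

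G-MM starts with a bound $b_1$ that touches $F$ at $w_0$. It sets $w_t=\arg\min b_t$ and then chooses a bound satisfying
$$b_{t+1}(w_t)\le b_t(w_t)-\eta\,\big(b_t(w_t)-F(w_t)\big),\tag{1}$$
where $\eta\in(0,1]$. It stops when the *gap* $b_t(w_t)-F(w_t)$ falls below a positive tolerance.

### 2.1 Progress Measure

Let $\bar b$ be the average of all the bounds $b_{\mathbf z}$, and let $\bar w$ minimize it. The *gain* of $w$ and the optimal gain are
$$\Gamma(w)=\bar b(\bar w)-F(w),\qquad \Gamma^*=\sup_w\Gamma(w).$$
This is analogous to the advantage over a random assignment (Håstad & Venkatesh, 2004). For $k$-means it is the explained sum of squares.

A model is *unbiased* if all $b_{\mathbf z}$ take the same value at $\bar w$. It is *quadratic* if it is unbiased and its bounds are quadratics with a common positive definite Hessian. After an affine change of variables, and up to an additive constant, a quadratic model has the form
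$$F(w)=\tfrac12|w|^2-\sum_i f(A_iw),\qquad f(y)=\max_z y_z,\qquad \Gamma=-F.\tag{2}$$
The rows of $A_i\in\mathbb R^{L\times d}$ are feature vectors $\phi_{iz}$ with $\sum_z\phi_{iz}=0$. We call $A_iw$ the *scores* of example $i$.

A *label structure* is a nonzero subspace $\mathcal Y$ of $\mathcal Y_L=\{y\in\mathbb R^L:\sum_z y_z=0\}$. A model has structure $\mathcal Y$ if all its score vectors lie in $\mathcal Y$. Thus $\mathcal Y$ records the linear relations among the features of different labels, and $\mathcal Y_L$ imposes no restriction.

We call $\mathcal Y$ *sign-symmetric* if $f(-y)=f(y)$ on $\mathcal Y$. This holds, for example, when the labels form a finite set of vectors $\mathcal Z=-\mathcal Z$ and $\phi_{iz}$ is linear in $z$.

For a random vector $\xi$, let $G_\xi$ be the centered Gaussian vector with covariance $\mathbb E\,\xi\xi^\top$. Define
$$\alpha(\mathcal Y)=\inf_\xi\frac{\mathbb E f(G_\xi)}{\mathbb E f(\xi)},\tag{3}$$
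where $\xi$ ranges over finitely supported random vectors in $\mathcal Y$ that are not identically zero. Let $\alpha_0(\mathcal Y)$ be the same infimum over those with mean zero. Taking $\xi=\pm y$ with a random sign shows that $\alpha\le\alpha_0\le\sqrt{2/\pi}$.

### 2.2 Bound Construction

Consider a quadratic model whose features are not all zero, scaled so that $\max_{i,z}|\phi_{iz}|=1$. Given $\epsilon\in(0,1)$, set
$$R=n\sqrt L,\qquad \delta=\frac{\epsilon}{10},\qquad \tau=\frac{\epsilon}{8n(2+\ln L)},\qquad J=\left\lceil\frac{81R^4L}{\tau^4}\right\rceil.$$
Let $B=\{y\in\mathcal Y:|y|\le R\}$. Let $f_\tau(y)=\tau\ln\big(\frac1L\sum_z e^{y_z/\tau}\big)$, whose gradient $\sigma$ is the softmax map.

Each example keeps a probe $y^z\in B$ for each label, and a probability vector $p$ over its probes. We omit the index $i$ when discussing a single example.

At the start of a round, the example draws $K$ independent pairs $(\rho_k,G_k)$. Here $\rho_k$ is uniform on $(0,1)$, and $G_k$ is an independent centered Gaussian with covariance $C=\sum_z p_z\,y^z(y^z)^\top$. Define
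$$Y_k(h)=\rho_kh+\sqrt{1-\rho_k^2}\,G_k,\qquad
\psi(h)=\frac1K\sum_k\frac{f_\tau(Y_k(h))-f_\tau(Y_k(0))}{\rho_k}.\tag{4}$$
When its scores are $h$, the example uses the label distribution
$$q=\nabla\psi(h)=\frac1K\sum_k\sigma(Y_k(h)).$$
Constructing $b_q$ at $w$ and minimizing it gives the step
$$S(w)=\sum_iA_i^\top\nabla\psi_i(A_iw).$$
This step decreases the surrogate $\Phi(w)=\frac12|w|^2-\sum_i\psi_i(A_iw)$.

A round ends at a point $w$ where the iteration has settled. Each example then computes $Q=\nabla^2\psi(A_iw)$ and the concave rewards
$$u_z(y)=a\,y_z-y^\top Qy,$$
where $a>0$ is an input. It updates its probes and weights simultaneously:
$$y^z\leftarrow\operatorname{Proj}_B\Big(y^z+\tfrac{2\tau}{3\sqrt J}\nabla u_z(y^z)\Big),\qquad
p\leftarrow\operatorname{Proj}_{\rm simplex}\Big(p+\tfrac{\tau}{R^2\sqrt{2LJ}}\big(u_z(y^z)\big)_z\Big).\tag{5}$$

> **Algorithm 1: Probing G-MM.** Input: $w_0$, $a$, $\epsilon$.
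>
> 1. Set all probes to zero and all weights to $1/L$.
> 2. For $j=1,\dots,J$:
>    - Draw the functions $\psi_i$ as in (4), and set $w:=S(w_{j-1})$.
>    - Draw $\zeta$ uniformly from the ball of radius $r$, and compute $w':=S^N(w+\zeta)$. If $\Phi(w')\le\Phi(w)-\theta$, set $w:=w'$ and repeat this step.
>    - Set $w_j:=w$ and apply (5) to every example.
> 3. Output the point $\hat w$ with the smallest $F$ among $2w_1,\dots,2w_J$.

Here $S^N$ denotes $N$ successive steps. The parameters $K,N,r,\theta$ are set in Lemmas 1 and 2.

### 2.3 Generalization over G-MM

Each $\psi_i$ is convex. It vanishes at $0$ and its gradients are probability vectors, so $\psi_i\le f$. Replacing every $\psi_i$ by its tangent at $A_iv$ therefore gives a bound $b^v\ge\Phi\ge F$. This bound equals $b_q$ plus a constant and touches $\Phi$ at $v$. It need not touch $F$.

Consecutive bounds within a block of $N$ steps satisfy $b_{t+1}(w_t)\le b_t(w_t)$, the basic G-MM constraint. Only the first bound of a round or of a block can violate it. These are the occasional steps without progress.

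One can finish by running ordinary G-MM from $\hat w$. By (1), its iterates satisfy $F(w_t)\le F(\hat w)$ and its gaps are summable. It therefore terminates and preserves the guarantees below.

## 3. Approximation Guarantees of Probing G-MM

We first treat quadratic models and then general smooth bounds. Running times count real arithmetic operations, elementary functions and random draws. All proofs are in the appendix.

**Theorem 1.** *Consider a quadratic model with label structure $\mathcal Y$. Let $0<a\le\alpha(\mathcal Y)$ and $\epsilon,\beta\in(0,1)$. From any $w_0$, Algorithm 1 runs in time polynomial in $n,d,L,1/\epsilon$ and $\ln(1/\beta)$. With probability at least $1-\beta$,*
$$\Gamma(\hat w)\ge(a^2-\epsilon)\,\Gamma^*.$$

The value of $\alpha$ need not be known. Trying every multiple of $\epsilon$ in $(0,1]$ as $a$, and keeping the best of the outputs and $0$, gives the ratio $\alpha^2-3\epsilon$.

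**Theorem 2.** *Fix a label structure $\mathcal Y$ with a rational basis, and fix $\epsilon>0$. For quadratic models with structure $\mathcal Y$, it is NP-hard to find $w$ with $\Gamma(w)\ge(\alpha_0(\mathcal Y)^2+\epsilon)\Gamma^*$. If $\mathcal Y$ is sign-symmetric, then $\alpha_0(\mathcal Y)=\alpha(\mathcal Y)$.*

**Theorem 3.** *We have $\alpha(\mathcal Y_2)^2=2/\pi$, and $\alpha(\mathcal Y_L)^2\ge1/(2\pi L)$ for every $L$. As $L\to\infty$, both $\alpha(\mathcal Y_L)^2$ and $\alpha_0(\mathcal Y_L)^2$ equal*
$$(2+o(1))\frac{\ln L}{L}.$$

For a general model, we compute $\bar w$ by one convex minimization. We then run Algorithm 1 on the quadratic model with features
$$\phi_{iz}=\frac1L\sum_{z'}\nabla\ell_{iz'}(\bar w)-\nabla\ell_{iz}(\bar w).\tag{6}$$

**Theorem 4.** *Suppose the $\ell_{iz}$ are differentiable, every $b_{\mathbf z}$ is convex with an $M$-Lipschitz gradient, and $\bar b$ has a minimizer $\bar w$. Let $a\le\alpha(\mathcal Y_L)$ be positive, with $c=a^2-\epsilon>0$. Let $\hat w$ be the output of Algorithm 1 for (6), and let $w$ be the better of $\bar w$ and $\bar w+\hat w/M$.*

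*With probability at least $1-\beta$, the following holds for every $m>0$ and every $\mathbf z$ whose bound is $m$-strongly convex. Write $\kappa=M/m$ and $\Gamma_{\mathbf z}=\bar b(\bar w)-\min b_{\mathbf z}$. Then*
$$\Gamma(w)\ge\frac c\kappa\,\Gamma_{\mathbf z}\ \text{ if the model is unbiased},\qquad
\Gamma(w)\ge\frac{c}{(L+1)\kappa}\,\Gamma_{\mathbf z}\ \text{ in general}.$$
*If all bounds are $m$-strongly convex, $\Gamma_{\mathbf z}$ can be replaced by $\Gamma^*$.*

The last case includes the curvature condition $mI\preceq\nabla^2b\preceq MI$ under which Naderi et al. study stationarity. The dependence on $\kappa$ has the right order, even with two labels.

**Theorem 5.** *Consider a randomized algorithm that accesses a model through at most $T$ queries. Each query asks for the value and gradient of some $\ell_{iz}$ at a point, or for the minimizer of some $b_q$. For every $\kappa>1$ and $n$, there is an unbiased model with $L=2$ and $d=n$, whose bounds are $1$-strongly convex with $\kappa$-Lipschitz gradients, on which the output has gain at most $4\Gamma^*/\kappa$ with probability at least $1-2(T+1)e^{-n/(2\kappa)}$.*

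Finally, no rule for choosing among valid bounds gives unmodified G-MM a constant ratio from a random start.

**Theorem 6.** *For every $n$ there is a quadratic model with $L=2$ and the following property. Start G-MM from a standard Gaussian $w_0$, or from the bound of a uniformly random assignment. For every $\eta$ and every rule for selecting among the bounds $b_q$, it stops with gain at most $2n^{-1/4}\Gamma^*$ with probability at least $1-4e^{-n^{1/4}/8}$.*

## 4. Derived Optimization Algorithms

In this section $c_L$ denotes any fixed positive number below $\alpha(\mathcal Y_L)^2$.

### 4.1 Template Alignment

Let $T_1,\dots,T_L$ form a group of orthogonal maps, such as cyclic shifts, and let $\ell_{iz}(w)=|w-T_zx_i|^2$. The point $\bar w$ is invariant under the group, so the model is unbiased. All bounds have Hessian $2nI$. Probing G-MM therefore obtains a fraction $c_L$ of the optimal gain on every data set.

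### 4.2 $k$-means Clustering

Here $w=(\mu_1,\dots,\mu_k)$ and $\ell_{iz}(w)=|x_i-\mu_z|^2$. At $\bar w$ every center is the data mean, so the model is unbiased. We can take $M=2n$. A partition whose smallest cluster has $n_{\min}\ge1$ points has a $2n_{\min}$-strongly convex bound. The output therefore explains at least a fraction $c_k\,n_{\min}/n$ of the variance explained by that partition. This is not a multiplicative bound on the residual cost.

### 4.3 Latent Structural SVM

The usual latent SVM bounds are not smooth. Replacing the loss-augmented maximum by a log-sum-exp gives
$$\ell_{iz}(w)=\tfrac\lambda2|w|^2+\ln\sum_{y,z'}e^{\,w\cdot\phi(x_i,y,z')+\Delta(y,y_i)}-w\cdot\phi(x_i,y_i,z).$$
If $|\phi|\le1$, then $\kappa\le1+1/\lambda$. This model need not be unbiased. Theorem 4 gives the ratio $c_L\lambda/((L+1)(1+\lambda))$ for the smoothed objective.

## 5. Conclusion

Loose bounds, combined with occasional steps that make no progress, give bound optimization a global guarantee from every initialization. For quadratic models the guarantee meets the NP-hardness threshold, exactly for sign-symmetric labels and asymptotically for unrestricted labels.

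Our running time is a polynomial of high degree, and we have not tested the method experimentally. The exact threshold for a fixed structure without sign symmetry remains open. We also do not know whether the extra factor $L+1$ is needed for models that are not unbiased, or whether the losses in $L$ and $\kappa$ must occur together.

# Appendix

For a quadratic model, write
$$U(w)=\sum_if(A_iw),\qquad W=\max_{|v|=1}U(v)=\max_{\mathbf z}\Big|\sum_i\phi_{iz_i}\Big|.$$
Since $U$ is positively homogeneous, $\Gamma^*=W^2/2$. Note that $f\ge0$ on $\mathcal Y_L$.

## A. Proof of the Approximation Guarantees

The scaling in Section 2.2 gives $1\le W\le n$ and $\|A_i\|\le\sqrt L$. Every value of $S$ has norm at most $W$. In particular, $A_iw_j\in B$ for all $j\ge1$.

We have $f-\tau\ln L\le f_\tau\le f$. The second and third derivatives of $f_\tau$ are the second and third central moments under $\sigma$, divided by $\tau$ and $\tau^2$ respectively. Hence $0\preceq\nabla^2f_\tau\preceq I/\tau$, and $\nabla^2f_\tau$ is $(2/\tau^2)$-Lipschitz in operator norm. The same bounds hold for
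$$\nabla^2\psi(h)=\frac1K\sum_k\rho_k\nabla^2f_\tau(Y_k(h)).$$

Define the gap of an example by $\operatorname{gap}(h)=f(h)-\langle\nabla\psi(h),h\rangle$. The first lemma shows that, whatever the scores, the gap and the curvature along the probes have a large sum.

**Lemma 1.** *Let $\beta'\in(0,1)$. For some $K$ polynomial in $R,L,1/\tau$ and $\ln(1/\beta')$, with probability at least $1-\beta'$, every $h\in B$ satisfies*
$$\operatorname{gap}(h)+\sum_zp_z\,(y^z)^\top\nabla^2\psi(h)\,y^z\ \ge\ a\sum_zp_z\,y^z_z-\tau(1+\ln L).\tag{7}$$

*Proof.* Let $G\sim N(0,C)$ and $Y=\rho h+\sqrt{1-\rho^2}\,G$. For $0<\rho<1$, Gaussian integration by parts gives
$$\frac{d}{d\rho}\mathbb Ef_\tau(Y)
=\mathbb E\Big\langle\sigma(Y),\,h-\frac{\rho\,G}{\sqrt{1-\rho^2}}\Big\rangle
=\mathbb E\Big[\langle\sigma(Y),h\rangle-\rho\operatorname{tr}\big(C\nabla^2f_\tau(Y)\big)\Big].$$
Put $X(h)=\langle\nabla\psi(h),h\rangle-\operatorname{tr}(C\nabla^2\psi(h))$. This is an average of $K$ independent copies of the last bracket, with $\rho$ uniform. Integrating over $\rho$ gives
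$$\mathbb EX(h)=f_\tau(h)-\mathbb Ef_\tau(G)\le f(h)-\mathbb Ef(G)+\tau\ln L.$$

Since $\operatorname{tr}C\le R^2$, each copy is bounded on $B$ by $2R^2/\tau$ in absolute value and is $(4R^2/\tau^2)$-Lipschitz there. Take a net of $B$ with mesh $\tau^3/(16R^2)$ and at most $(48R^3/\tau^3)^L$ points. By Hoeffding's inequality, $X-\mathbb EX\le\tau/2$ on the net except with probability
$$(48R^3/\tau^3)^L\exp\big(-K\tau^4/(32R^4)\big).$$
Choose $K$ to make this at most $\beta'$. Outside this event, $X-\mathbb EX\le\tau$ throughout $B$.

The left side of (7) equals $f(h)-X(h)$, so it is at least $\mathbb Ef(G)-\tau(1+\ln L)$. Now apply (3) to the random vector that equals $y^z$ with probability $p_z$:
$$\mathbb Ef(G)\ge a\sum_zp_zf(y^z)\ge a\sum_zp_z\,y^z_z.\qquad\square$$

Call $w$ *stable* if
$$|S(w)-w|\le\delta\quad\text{and}\quad DS(w)=\sum_iA_i^\top\nabla^2\psi_i(A_iw)A_i\preceq(1+\delta)I.$$
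The next lemma adapts the coupling argument of Jin et al. (2017).

**Lemma 2.** *Set $P=2nL^{3/2}/\tau^2$, $s=1/(3NP)$, $\theta=s^2/(16N)$ and $r=\theta/P$. A round uses at most $145N^3P^3$ blocks. For some $N=O(\delta^{-1}\ln(dP/\beta'))$, it ends at a stable point with probability at least $1-\beta'$.*

*Proof.* Both $S$ and $DS$ are $P$-Lipschitz, and $P\ge1/\delta$. Since $\nabla\Phi(w)=w-S(w)$ and $|S|\le n$, the function $\Phi$ is $P$-Lipschitz on the ball of radius $n+1$. It varies by at most $4n^2\le P$ on the ball of radius $n$. The number of blocks is therefore at most $1+P/\theta\le145N^3P^3$.

The bound $b^v$ of Section 2.3 has Hessian $I$ and minimizer $S(v)$. Hence
$$\Phi(S(v))\le\Phi(v)-\tfrac12|S(v)-v|^2.\tag{8}$$
Suppose the current point $w$ is not stable. Call $v$ *trapped* if $|v-w|\le r$ and $\Phi(S^N(v))>\Phi(w)-\theta$. The round ends at $w$ only if $w+\zeta$ is trapped.

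For a trapped $v$, put $v_t=S^t(v)$. By (8),
$$\sum_{t<N}|v_{t+1}-v_t|^2\le2(\theta+Pr)=4\theta.$$
Thus $|v_t-w|\le r+2\sqrt{N\theta}\le s$ for all $t\le N$. In particular, if a trapped point exists, then $|S(w)-w|\le Pr+s\le\delta$. Since $w$ is not stable, the positive semidefinite matrix $D=DS(w)$ must then have top eigenvalue $\lambda>1+\delta$. Let $e$ be a corresponding unit eigenvector.

Take two trapped points that differ by $xe$. Their trajectories stay within distance $s$ of $w$. Their differences therefore obey $\Delta_{t+1}=(D+E_t)\Delta_t$ with $\|E_t\|\le Ps=1/(3N)$. Expanding the product gives
$$|\Delta_N-\lambda^Nxe|\le\Big(\big(\lambda+\tfrac1{3N}\big)^N-\lambda^N\Big)|x|\le\tfrac12\lambda^N|x|.$$
As $|\Delta_N|\le2s$, we obtain $|x|\le4s\exp(-\delta N/2)$.

So the trapped set meets each line parallel to $e$ in a set of at most this diameter. The volume of the unit ball in $\mathbb R^{d-1}$ is at most $d$ times that of the unit ball in $\mathbb R^d$. Hence $w+\zeta$ is trapped with probability at most
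$$\frac{4ds}{r}\exp(-\delta N/2)=192\,dN^2P^2\exp(-\delta N/2).$$
A union bound over the blocks gives at most $3\cdot10^4\,dN^5P^5\exp(-\delta N/2)$. This is at most $\beta'$ for $N$ of the stated order. $\square$

*Proof of Theorem 1.* Take $\beta'=\beta/((n+1)J)$. With probability at least $1-\beta$, inequality (7) holds for every example and round, and every $w_j$ is stable. Assume this event. An overline will denote the average over the $J$ rounds, with gaps and Hessians evaluated at $A_iw_j$.

We use the regret bound of Zinkevich (2003). Consider any $J$ concave rewards, with gradients of norm at most $g$, on a closed convex set of diameter at most $D$. Projected gradient ascent with step $D/(g\sqrt J)$ earns at most $Dg\sqrt J$ less in total than any fixed point of the set.

For each probe, we can take $D=2R$ and $g=3R/\tau$. For the weights, we can take $D=\sqrt2$ and $g=2R^2\sqrt L/\tau$, because $|u_z|\le2R^2/\tau$ on $B$. These choices give the steps in (5). The two regrets sum to at most $9R^2\sqrt{LJ}/\tau\le\tau J$. Thus, for every label $z$ and every $y\in B$,
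$$\overline{u_z(y)}\ \le\ \overline{\textstyle\sum_{z'}p_{z'}u_{z'}(y^{z'})}+\tau\ \le\ \overline{\operatorname{gap}}+\tau(2+\ln L),$$
where the second inequality is (7). Maximizing over $z$ gives, for each example,
$$\overline{\operatorname{gap}_i}\ \ge\ a f(y)-y^\top\overline{Q_i}\,y-\tau(2+\ln L)\qquad\text{for all }y\in B.\tag{9}$$

Let $v$ be a unit vector with $U(v)=W$. Apply (9) with $y=(aW/2)A_iv$, which lies in $B$, and sum over $i$. Stability gives $\sum_iA_i^\top\overline{Q_i}A_i\preceq(1+\delta)I$. Therefore
$$\sum_i\overline{\operatorname{gap}_i}\ \ge\ \frac{a^2W^2}2-(1+\delta)\frac{a^2W^2}4-\frac\epsilon8
=\frac{(1-\delta)a^2\Gamma^*}{2}-\frac\epsilon8.$$

It remains to turn the gaps into gain. At a stable point with $|w|\le W$,
$$\Gamma(2w)=2U(w)-2|w|^2=2\sum_i\operatorname{gap}_i+2\langle w,S(w)-w\rangle\ \ge\ 2\sum_i\operatorname{gap}_i-2\delta W.$$
Average over the rounds, and use $1\le W\le W^2=2\Gamma^*$ and $a\le1$:
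$$\Gamma(\hat w)\ \ge\ (1-\delta)a^2\Gamma^*-\frac\epsilon4-2\delta W\ \ge\ \Big(a^2-5\delta-\frac\epsilon2\Big)\Gamma^*=(a^2-\epsilon)\Gamma^*.$$
The running time follows from the choice of $J$ and the two lemmas. $\square$

*Proof of Theorem 4.* Translate so that $\bar w=0$. Put
$$H=\bar b(0)-\min_{\mathbf z}b_{\mathbf z}(0)=\Gamma(0),\qquad H'=\max_{\mathbf z}b_{\mathbf z}(0)-\bar b(0).$$
If $L$ numbers sum to zero, the largest is at most $L-1$ times the absolute value of the smallest. Applying this to each example gives $0\le H'\le(L-1)H$. In an unbiased model, $H=H'=0$.

Let $U$ and $W$ refer to the features (6). Since $\nabla\bar b(0)=0$, we have $\nabla b_{\mathbf z}(0)=-\sum_i\phi_{iz_i}$. Smoothness then gives
$$\Gamma(v)\ge U(v)-\tfrac M2|v|^2-H'\qquad\text{for all }v.$$
By Theorem 1, $\Gamma(\hat w/M)\ge cW^2/(2M)-H'$. (If all features vanish, take $\hat w=0$.) Strong convexity of $b_{\mathbf z}$ gives $\Gamma_{\mathbf z}\le H+W^2/(2m)$. Hence
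$$\Gamma_{\mathbf z}\le H+\frac\kappa c\big(\Gamma(w)+H'\big).$$
This proves the unbiased case. In general $0\le H\le\Gamma(w)$, so
$$\Gamma_{\mathbf z}\le\Big(1+\frac{\kappa L}{c}\Big)\Gamma(w)\le\frac{(L+1)\kappa}{c}\,\Gamma(w).\qquad\square$$

## B. Proof of Optimality

We use the following result of Briët et al. (2017). It combines their Theorem 2.1, the construction in their Section 3.1, and their Lemmas 3.2 and 3.3, over the real field. They work with linear maps into Banach spaces, and a seminorm provides such a map by passing to the quotient.

**Reduction (Briët, Regev and Saket).** *Let $N_k$ be a seminorm on $\mathbb R^k$ for each $k$, and let $t'>t>0$. Suppose that:*

1. *$N_k(x)\le|x|$ for all $x$, and $N_k(e_j)\ge t'$ for every standard basis vector.*
2. *For each $\gamma>0$ there is $\gamma'>0$, independent of $k$, such that $\|x\|_4\le\gamma'|x|$ implies $N_k(x)\le(t+\gamma)|x|$.*

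*Then for each $\gamma>0$ there is a $k$ for which the following problem is NP-hard. Given a finite set $V$ and rational equations defining a subspace $\mathcal H\subseteq(\mathbb R^k)^V$, distinguish these cases:*

- ***Yes:*** *$\mathcal H$ contains a point $x$ in which every block $x_v$ is a standard basis vector.*
- ***No:*** *$\sum_vN_k(x_v)\le(t+\gamma)\sqrt{|V|}\,|x|$ for every $x\in\mathcal H$.*

*Proof of Theorem 2.* Choose a finitely supported, mean-zero $\xi$ in $\mathcal Y$ whose ratio in (3) is below $1$ and has square below $\alpha_0^2+\epsilon$. By perturbing and recentering, we may take its values and probabilities to be rational. Let $\xi_1,\xi_2,\dots$ be independent copies, and let $\nu=(\mathbb E|\xi|^2)^{1/2}$. Define
$$\pi_k(x)=\mathbb Ef\Big(\sum_{j\le k}x_j\xi_j\Big),\qquad N_k(x)=\frac{\max\{\pi_k(x),\pi_k(-x)\}}{\nu}.$$

The function $\pi_k$ is nonnegative and sublinear, so $N_k$ is a seminorm. Since $f(y)\le|y|$ and $\mathbb E\xi=0$, we have $N_k(x)\le|x|$. Condition 1 holds with $t'=\mathbb Ef(\xi)/\nu$.

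Along any sequence of unit vectors with $\|x\|_4\to0$, the Lindeberg central limit theorem shows that $\pm\sum_jx_j\xi_j$ converges in distribution to $G_\xi$. The second moments are bounded and $f$ is Lipschitz, so $\pi_k(\pm x)\to\mathbb Ef(G_\xi)$. Condition 2 therefore holds with $t=\mathbb Ef(G_\xi)/\nu<t'$.

Given $(V,\mathcal H)$, let $\Pi$ be the orthogonal projection onto $\mathcal H$. It is a rational matrix computable in polynomial time. For each $v\in V$ and each possible value $(s_1,\dots,s_k)$ of $(\xi_1,\dots,\xi_k)$, create an example with scores
$$A_{v,s}w=\Pr[\xi_1=s_1,\dots,\xi_k=s_k]\sum_j(\Pi w)_{v,j}\,s_j\ \in\ \mathcal Y.$$
There are $O(|V|)$ examples, and $U(w)=\sum_v\pi_k((\Pi w)_v)$.

In the Yes case, $W\ge\nu t'\sqrt{|V|}$. In the No case, $W\le\nu(t+\gamma)\sqrt{|V|}$. For small $\gamma$ we have $((t+\gamma)/t')^2<\alpha_0^2+\epsilon$. Since $\Gamma^*=W^2/2$, the gain of an $(\alpha_0^2+\epsilon)$-approximate solution distinguishes the two cases.

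If $\mathcal Y$ is sign-symmetric, multiply any $\xi$ by an independent random sign. This makes its mean zero and changes neither expectation in (3). Hence $\alpha_0=\alpha$. $\square$

*Proof of Theorem 3.* For $L=2$, write $\xi=(X,-X)$. Then $\mathbb Ef(G_\xi)=\sqrt{(2/\pi)\mathbb EX^2}$ and $\mathbb Ef(\xi)=\mathbb E|X|$. This gives $\alpha^2=2/\pi$.

Let $\gamma_k=(1+o(1))\sqrt{2\ln k}$ be the expected maximum of $k$ independent standard Gaussians. For the upper bound, take $\xi=e_Z-\mathbf 1/L$ with $Z$ uniform. It has mean zero, $\mathbb Ef(\xi)=1-1/L$ and $\mathbb Ef(G_\xi)=\gamma_L/\sqrt L$. Thus
$$\alpha^2\le\alpha_0^2\le(2+o(1))\frac{\ln L}{L}.$$

For the lower bound, take any admissible $\xi$, scaled so that $\mathbb Ef(G_\xi)=1$. Regard its coordinates $\xi_z$ as vectors in $L^2$. Since $f(G_\xi)\ge\max\{(G_\xi)_z,0\}$, we have $\|\xi_z\|^2\le2\pi$.

Let $Z$ be the first index at which $\xi$ is largest, and put $p_z=\Pr[Z=z]$. For the labels with $p_z>0$, the functions $v_z=\mathbf 1_{Z=z}/\sqrt{p_z}$ are orthonormal. Put $c_z=\langle\xi_z,v_z\rangle\in[0,\sqrt{2\pi}]$. Then
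$$\mathbb Ef(\xi)=\sum_z\sqrt{p_z}\,c_z\le\Big(\sum_zc_z^2\Big)^{1/2}.\tag{10}$$
This already gives $\alpha^2\ge1/(2\pi L)$.

Order these labels so that $c_1\ge c_2\ge\cdots$. We claim that $c_k\le(1+o(1))/\sqrt{2\ln k}$ as $k\to\infty$, uniformly in $\xi$ and $L$. We may assume $k\ge3$ and $c_k\ge1/\sqrt{2\ln k}$.

Join distinct $z,z'\le k$ if $|\langle\xi_z,v_{z'}\rangle|$ or $|\langle\xi_{z'},v_z\rangle|$ exceeds $c_k/\ln k$. By Bessel's inequality, each $\xi_z$ has at most $4\pi\ln^3k$ coefficients this large. The graph therefore has average degree at most $8\pi\ln^3k$. By Turán's theorem, it has an independent set of size $k'\ge k/(1+8\pi\ln^3k)$.

For distinct $z,z'$ in this set, projecting onto $v_z$ and $v_{z'}$ gives
$$\|\xi_z-\xi_{z'}\|^2\ge2(1-1/\ln k)^2c_k^2.$$
The coordinates of $G_\xi$ have the same pairwise $L^2$ distances. The Sudakov–Fernique inequality states that a centered Gaussian vector with larger pairwise $L^2$ distances has a larger expected maximum. Comparing with independent Gaussians gives
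$$1\ge(1-1/\ln k)\,c_k\,\gamma_{k'}=(1-o(1))\,c_k\sqrt{2\ln k},$$
which proves the claim.

Together with $c_k^2\le2\pi$, the claim yields $\sum_kc_k^2\le(1+o(1))L/(2\ln L)$. Inequality (10) completes the proof. $\square$

*Proof of Theorem 5.* Let $\lambda=\kappa-1$, and draw $u$ uniformly from $\{\pm n^{-1/2}\}^n$. Define
$$\Theta(g)=\frac{|g|^2}{2\lambda}+\frac12\max\Big\{\frac{|g|^2}\lambda,\ \langle g,u\rangle^2\Big\},\qquad
\bar b(w)=\tfrac12|w|^2+\Theta^*(w),$$
where $\Theta^*$ is the convex conjugate. Set $\ell_{i,\pm}(w)=\bar b(w)/n\mp w_i/\sqrt n$.

Since $\Theta$ is $(1/\lambda)$-strongly convex, $\Theta^*$ is convex with a $\lambda$-Lipschitz gradient. The bounds therefore have the required curvature. Also $\bar w=0$ and every bound vanishes there, so the model is unbiased. The inequality $\Theta(g)\ge\frac12\langle g,u\rangle^2$ gives $\bar b(tu)\le t^2$. Hence $\Gamma^*\ge\Gamma(u/2)\ge1/4$.

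Call $w$ *blind* if $w=0$ or $\langle w,u\rangle^2<|w|^2/\lambda$. For a nonzero blind $w$, the function $\Theta$ equals $|g|^2/\lambda$ near $g=\lambda w/2$, where its gradient is $w$. So at every blind point, $\bar b$ has the same value and gradient as
$$b_0(w)=(\kappa+1)|w|^2/4.$$
It follows that a blind point has gain at most $|w|-b_0(w)\le1/(\kappa+1)\le4\Gamma^*/\kappa$. Each $b_q$ has the form $\bar b(w)-\langle g,w\rangle$, with $g$ determined by $q$. If $g$ is blind, the minimizer is $2g/(\kappa+1)$, just as for $b_0$.

Run the algorithm with answers computed from $b_0$. Its query vectors and its output are then independent of $u$. By Hoeffding's inequality, each fails to be blind with probability at most $2e^{-n/(2\lambda)}$. If all are blind, the run on the true model is identical and its output is blind. A union bound and averaging over $u$ finish the proof. $\square$

## C. Sensitivity of G-MM to Initialization

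*Proof of Theorem 6.* In $\mathbb R^{n+1}$, take $\phi_{i,\pm}=\pm(e_i+te_0)$ with $t=n^{-3/8}$. Equal signs give $\Gamma^*\ge t^2n^2/2=n^{5/4}/2$.

Suppose the first bound uses signs $z_i$, and let $s=\sum_iz_i$. Its minimizer is $w_1=\sum_iz_ie_i+ts\,e_0$, so
$$\langle\phi_{i,+},w_1\rangle=z_i+t^2s.$$
If $|s|<n^{3/4}$, every example strictly prefers its current label at $w_1$. The gap is then zero and G-MM stops, with gain
$$\tfrac12(n+t^2s^2)\le n\le2n^{-1/4}\Gamma^*.$$

If $w_0=(g_0,\dots,g_n)$ is standard Gaussian, the touching condition forces $z_i=\operatorname{sign}(g_i+tg_0)$ almost surely. Given $g_0$, these signs are independent and $|\mathbb E[s\mid g_0]|\le n^{5/8}|g_0|$. This is at most $n^{3/4}/2$ except with probability $2e^{-n^{1/4}/8}$. By Hoeffding's inequality, $s$ deviates from its conditional mean by $n^{3/4}/2$ or more with probability at most $2e^{-\sqrt n/8}$. Adding the two probabilities proves the claim. For a uniformly random assignment, only the second estimate is needed. $\square$
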